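\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fr}[1]{\mathfrak{#1}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fv}{\mathfrak{v}}
\newcommand{\fw}{\mathfrak{w}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\Ld}{\mathcal{L}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\rk}{rk}

\title{Trading Depth for Order in Block-Oriented Polynomial Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A series and parallel interconnection of linear dynamic blocks and static polynomial blocks has an exact finite Koopman model, and many block diagrams share the same model. We use this model to determine how the depth of a diagram (the number of dynamic blocks in series) can be traded against its order (the total number of states). The systems are continuous-time and start at an equilibrium. Their input-output map must be reproduced exactly, and unstable blocks are allowed. For systems of order $n$ that can be realized with depth $L$, the worst-case order needed at depth $\lfloor cL\rfloor$ is $\Theta(n^{\lceil c/(c-1)\rceil})$, for each $c>1$ and each sufficiently large fixed $L$. For every fixed $L\ge2$, depth $2L-2$ needs at most $n(n+1)/2$ states, and the worst-case order is linear in $n$ exactly from depth $2^L-1$ on. At depth $L$ itself it is $(n/L)^L+O(n^{L-1})$, and its maximum over $L$ is $\Theta(3^{n/3})$. These bounds do not depend on the polynomial degrees or on the lifted dimension. We also give a matrix test for the least depth attainable with stable blocks, which can be arbitrarily large for a stable system of minimal depth two.
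\end{abstract}

\section{Introduction}
Block-oriented models describe nonlinear dynamics by connecting \emph{linear time-invariant} (LTI) blocks with static nonlinearities. They are widely used in system identification \cite{survey}, and deep state-space sequence models are assembled in a similar way. Before such a model is fitted or implemented, two structural choices must be made: how many dynamic blocks to place in series, and how many states to give them. We call these numbers the \emph{depth} and the \emph{order}.

Iacob, T\'oth and Schoukens \cite{ITS} proved that every feedback-free diagram with polynomial static blocks has an exact finite-dimensional Koopman model. Existence conditions for other system classes are given in \cite{Katayama,Shang}. The algorithm of \cite{ITS} absorbs one block after another, and the diagram is no longer visible in the result. This suggests a question in the opposite direction. Which diagrams have a given Koopman model, and how many states does a shallow one need compared with a deep one?

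So far, order and depth have been minimized separately. Realizable finite Volterra series have nilpotent bilinear realizations \cite{Brockett}. Crouch \cite{Crouch} showed that their realizations of least order are cascades of linear subsystems with polynomial links, with up to one subsystem per degree. See \cite{Sontag} for cascades in discrete time. Building on the decomposition theory of Krener \cite{Krener}, Heo et al.\ \cite{Heo} identified the number of commutative layers needed to simulate a system with the derived length of a Lie algebra. A finite-group counterpart is given in \cite{Shakerinava}. The resulting depth is logarithmic in the nilpotency class, while the state dimension is bounded in \cite{Heo} from above by an exponential function of that class. Separations between depths are also known for discrete-time memory and composition tasks \cite{Lizaire,Zubic}. To our knowledge, the order needed to realize a block-oriented system at a prescribed depth has not been determined.

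In this paper, we translate this problem into one about flags of subalgebras in a matrix Lie algebra computed from the Koopman model. The answer is governed by the order $n$ of the original diagram, although the lifted dimension can be arbitrarily large for fixed $n$. Reaching the least possible depth can cost exponentially many states, whereas twice that depth never needs more than $n(n+1)/2$. The latter statement parallels depth reduction for arithmetic circuits \cite{VSBR}, and here we also obtain matching lower bounds. For systems started at an equilibrium, our contributions are the following.
\begin{itemize}
\item We find the exponent of the worst-case order at depth $\lfloor cL\rfloor$, where $c>1$ and the minimal depth $L$ is large.
\item We show that $2^L-1$ is the exact depth at which the worst-case order becomes linear.
\item At minimal depth, we find the worst-case order with its leading constant for fixed $L$, and up to a constant factor when $L$ is free.
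\item The results above allow unstable blocks. We also compute the least depth attainable with stable blocks, and we characterize the models of the feedthrough-free diagrams of \cite{ITS}.
\end{itemize}

Section~\ref{sec:pre} sets up the problem. Section~\ref{sec:main} states and proves the results, with two longer arguments deferred to the appendix. Examples follow in Section~\ref{sec:ex} and conclusions in Section~\ref{sec:con}.

\section{Preliminaries and Problem Setting}\label{sec:pre}
We first put block diagrams in a layered form, and then introduce the algebraic objects attached to their Koopman models.

\subsection{Depth and order of a diagram}
As in \cite{ITS}, a \emph{diagram} is a series and parallel interconnection of continuous-time LTI blocks and multivariate static polynomial blocks. Its \emph{order} is the sum of the state dimensions of its blocks. It has \emph{depth} $K$ if every path from input to output meets at most $K$ dynamic blocks. It is \emph{stable} if all its state matrices are Hurwitz. Throughout, every diagram starts at an equilibrium for $u=0$, which we take as the origin.

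Assign a dynamic block to layer $i$ if the largest number of dynamic blocks on a path ending with it is $i$. The diagram then reads
\begin{equation}\label{eq:layer}
\dot x_i=\mathsf A_ix_i+f_i(x_1,\dots,x_{i-1},u),\quad i=1,\dots,K,\qquad y=h(x,u),\qquad x(0)=0,
\end{equation}
where $x_i\in\R^{n_i}$, $n_i\ge0$, $u\in\R^{n_{\rm u}}$, the maps $f_i$ and $h$ are polynomial, and $f_i(0)=0$. Conversely, \eqref{eq:layer} is a diagram of depth $K$: each layer is a static block followed by an LTI block whose feedthrough passes on $u$ and the earlier states.

A diagram is a \emph{realization} of a system if the two have the same output for every piecewise continuous input. The least depth of a realization is the \emph{minimal depth} of the system. For $2\le L\le K$, let $F_{L,K}(n)$ be the least number with the following property:
\begin{quote}
Every diagram of order at most $n$ whose input-output map has minimal depth at most $L$ has a realization of depth $K$ and order at most $F_{L,K}(n)$.
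\end{quote}
The polynomial degrees and the numbers of inputs and outputs are unrestricted. Asymptotic notation refers to $n\to\infty$ with $L$ and $K$ fixed, unless stated otherwise.

\subsection{The input algebra of a Koopman model}
By \cite{ITS}, each diagram has a finite-dimensional Koopman model that is polynomial in the input. After appending the constant observable, such a model takes the form
\begin{equation}\label{eq:koop}
\dot z=\Big(A+\sum_{\alpha\ne0}u^\alpha B_\alpha\Big)z,\qquad y=\sum_\alpha u^\alpha C_\alpha z,\qquad z(0)=z_0,\quad Az_0=0,
\end{equation}
with finitely many multi-indices $\alpha$. Put $B_0=A$, and call a product $M=B_{\alpha_1}\cdots B_{\alpha_r}$, $r\ge0$, a \emph{word}. The model is \emph{minimal} if the vectors $Mz_0$ span the state space and the rows of the matrices $C_\beta M$ span its dual. Restricting to the reachable span and dividing out the unobservable subspace makes any model minimal \cite{DIR}. From now on, \eqref{eq:koop} is assumed to be minimal.

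Let $\delta X=[A,X]=AX-XA$. The \emph{input algebra} $\fn$ is the smallest $\delta$-invariant Lie algebra of matrices that contains the $B_\alpha$ with $\alpha\neq0$. We set
\begin{equation}
\fh=\{X\in\fn: Xz_0=0\},\qquad \fn_0=\fn,\qquad \fn_{i+1}=[\fn_i,\fn_i].
\end{equation}
The subalgebra $\fh$ and the ideals $\fn_i$ are $\delta$-invariant. The codimension of $\fh$ plays the role of the Lie rank of \cite{Fliess}. The common kernel of the elements of $\fn_i$ is invariant under all words, so minimality gives
\begin{equation}\label{eq:faithful}
\fn_i\subseteq\fh\quad\Longrightarrow\quad\fn_i=0.
\end{equation}
Finally, let $\fn^+\subseteq\fn$ be the real spectral subspace of $\delta$ for the closed right half-plane, and define
\begin{equation}
\fs_0=\fn,\qquad \fs_{i+1}=[\fs_i,\fs_i]+\fn^+ .
\end{equation}

\section{Block-oriented realizations of prescribed depth}\label{sec:main}
\subsection{Realization theorems}
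The first theorem says which depths are possible. Part (i) adapts the nilpotency and derived-length criteria of \cite{Brockett,Crouch,Krener,Heo} to the present class. Part (ii) adds stability.

\begin{theorem}\label{thm:depth}
Let \eqref{eq:koop} be minimal and $K\ge1$.
\begin{enumerate}[label=(\roman*)]
\item It has a realization of depth $K$ if and only if $\fn$ consists of nilpotent matrices and $\fn_K=0$.
\item Suppose that it has a realization of order $n$. Then it has a stable realization of depth $K$ if and only if $\fs_K\subseteq\fh$. In that case, it has one of order at most $\binom{n+K-1}{K}$.
\end{enumerate}
\end{theorem}

Our main result describes how the order falls as layers are added.

\begin{theorem}\label{thm:trade}
Let $2\le L\le K$.
\begin{enumerate}[label=(\roman*)]
\item If $k\ge2$ is an integer and $L\le(1-\frac1k)K+1$, then $F_{L,K}(n)\le\binom{n+k-1}{k}$.
\item If $k\ge1$ is an integer and $L\ge(1-\frac1k)K+\log_2(K+1)+2$, then
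$F_{L,K}(n)\ge\frac1K\big\lfloor\frac n{K+1}\big\rfloor^{k+1}$.
\item If $2L-2\le K\le2^L-2$, then $F_{L,K}(n)=\Theta(n^2)$. If $K\ge2^L-1$, then $n\le F_{L,K}(n)\le2\,L!\,n$.
\end{enumerate}
\end{theorem}

At the shallow end of this trade-off, the constants can also be determined.

\begin{theorem}\label{thm:min}
We have $F_{2,2}(n)=\lfloor(n+1)^2/4\rfloor$. For each fixed $L\ge2$,
\[
F_{L,L}(n)=(n/L)^L+O(n^{L-1}).
\]
Moreover, $\frac13\,3^{n/3}\le\max_LF_{L,L}(n)\le16\cdot3^{n/3}$ for all $n\ge1$.
\end{theorem}

All lower bounds are attained by stable single-input single-output systems that also have stable realizations of minimal depth.

\begin{corollary}\label{cor:c}
For each $c>1$ and all sufficiently large $L$,
\[
F_{L,\lfloor cL\rfloor}(n)=\Theta\big(n^{\lceil c/(c-1)\rceil}\big).
\]
Furthermore, every diagram of order $n$ whose output has degree at most $d\ge2$ as a polynomial functional of the input has a realization of depth $2\lfloor\log_2d\rfloor$ and order at most $n(n+1)/2$.
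\end{corollary}

Call a diagram \emph{feedthrough-free} if its LTI blocks have no feedthrough and $u$ enters only through LTI blocks. Such diagrams have bilinear Koopman models \cite{ITS}. The converse is as follows.

\begin{corollary}\label{cor:ft}
A minimal model has a feedthrough-free realization if and only if $\fn$ consists of nilpotent matrices, $B_\alpha=0$ for $|\alpha|\ge2$, $C_\alpha=0$ for $\alpha\ne0$, and the $B_\alpha$ with $|\alpha|=1$ commute. In that case, any realization of depth $K\ge1$ can be replaced by a feedthrough-free one of depth $K$ with at most $n_{\rm u}$ more states, and stability can be preserved.
\end{corollary}

We first show that realizations correspond to flags in $\fn$. We then construct three kinds of flags and one family of hard systems. The proofs are assembled in Section~\ref{sec:proofs}.

\subsection{Converting a diagram into a flag}
A \emph{flag of length $K$} is a sequence of subspaces
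\begin{equation}\label{eq:flag}
\fn=\fk_0\supseteq\fk_1\supseteq\dots\supseteq\fk_K,\qquad[\fk_{i-1},\fk_{i-1}]\subseteq\fk_i,\qquad\fk_K\subseteq\fh.
\end{equation}
Its \emph{cost} is $\dim\fn/\fk_K$. It is \emph{invariant} if every $\fk_i$ is $\delta$-invariant. If $\fq_0=\fn,\fq_1,\dots,\fq_K$ satisfy \eqref{eq:flag} except for being nested, then $\fk_i=\fq_0\cap\dots\cap\fq_i$ is a flag, and
\begin{equation}\label{eq:inter}
\dim\fn/\fk_K\le\sum_{i=0}^{K-1}\dim\fq_i/(\fq_i\cap\fq_{i+1}).
\end{equation}

Write \eqref{eq:layer} as $\dot x=\sum_\alpha u^\alpha X_\alpha(x)$, $y=\sum_\alpha u^\alpha h_\alpha(x)$. For vector fields, we use the bracket $[X,Y]=\frac{\partial X}{\partial x}Y-\frac{\partial Y}{\partial x}X$, which agrees with the matrix commutator on linear fields. Let $\fv$ be the smallest Lie algebra that contains the $X_\alpha$, $\alpha\ne0$, and is invariant under $\delta=[X_0,\cdot\,]$. Let $\mathcal O$ be the smallest space of functions that contains the components of all $h_\beta$ and is invariant under the Lie derivatives $\Ld_{X_\alpha}$.

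\begin{lemma}\label{lem:rho}
If \eqref{eq:layer} realizes \eqref{eq:koop}, then $X_\alpha\mapsto B_\alpha$ defines a surjective homomorphism $\rho:\fv\to\fn$ that commutes with $\delta$. We have $\rho(X)\in\fh$ if and only if $\Ld_X\varphi(0)=0$ for all $\varphi\in\mathcal O$. Moreover, $\fn$ consists of nilpotent matrices.
\end{lemma}
\begin{proof}
Apply a piecewise constant input and differentiate the final output once with respect to the duration of each piece, at zero. Comparing coefficients of the input values, including the value at the final instant, gives
\begin{equation}\label{eq:series}
C_\beta B_{\alpha_1}\cdots B_{\alpha_r}z_0=\big(\Ld_{X_{\alpha_r}}\cdots\Ld_{X_{\alpha_1}}h_\beta\big)(0).
\end{equation}
Since $\Ld_{[X,Y]}=\Ld_Y\Ld_X-\Ld_X\Ld_Y$, this identity persists when one factor is replaced on both sides by the same Lie polynomial. By minimality, a Lie polynomial that vanishes on the $X_\alpha$ therefore vanishes on the $B_\alpha$. This defines $\rho$. Replacing the factor with index $\alpha_r$ gives the description of $\rho^{-1}(\fh)$.

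Choose positive weights for $x_1,\dots,x_K$ in turn, so that the weighted degree of $f_i$ in $x$ is less than the weight of $x_i$. Then $\Ld_{X_0}$ does not raise weighted degree, and every other $\Ld_{X_\alpha}$ lowers it. By \eqref{eq:series} and minimality, all words with sufficiently many factors $B_\alpha$, $\alpha\ne0$, vanish. Hence each element of $\fn$ is nilpotent.
\end{proof}

\begin{lemma}\label{lem:analysis}
A realization \eqref{eq:layer} yields an invariant flag of length $K$ such that $\dim\fk_{i-1}/\fk_i\le n_i$ and the eigenvalues of $\delta$ on $\fk_{i-1}/\fk_i$ are eigenvalues of $\mathsf A_i$. In particular, $\dim\fn/\fh$ is at most the order.
\end{lemma}
\begin{proof}
For each $X\in\fv$, the $i$th block component of $X$ depends only on $x_1,\dots,x_{i-1}$. Indeed, this holds for the generators and is preserved by brackets and by $\delta$. Let $\fv^i$ consist of the fields in $\fv$ whose first $i$ block components vanish at $0$. The Jacobians of fields in $\fv$ are strictly block lower triangular, so $[\fv^{i-1},\fv^{i-1}]\subseteq\fv^i$. Also, $(\delta X)(0)=\frac{\partial X_0}{\partial x}(0)X(0)$, where the Jacobian is block lower triangular with diagonal blocks $\mathsf A_i$. Thus $\fv^i$ is invariant, and evaluation at $0$ embeds $(\fv^{i-1}/\fv^i,\delta)$ in $(\R^{n_i},\mathsf A_i)$. Take $\fk_i=\rho(\fv^i)$. Lemma~\ref{lem:rho} gives $\fk_K\subseteq\fh$.
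\end{proof}

\subsection{Converting a flag into a diagram}
The converse uses a product of exponentials, as in the method of Wei and Norman \cite{WN}.

\begin{lemma}\label{lem:synthesis}
Let $\fn$ consist of nilpotent matrices. Every invariant flag of length $K$ yields a realization of depth $K$ whose order is the cost of the flag. Its matrix $\mathsf A_i$ represents $\delta$ on $\fk_{i-1}/\fk_i$.
\end{lemma}
\begin{proof}
Choose complements $\fk_{i-1}=E_i\oplus\fk_i$ with projections $\pi_i:\fk_{i-1}\to E_i$. The state $x_i$ is a matrix in $E_i$ with $x_i(0)=0$. Starting from $U_0=\sum_{\alpha\ne0}u^\alpha B_\alpha$, define
\begin{align}
\dot x_i&=\pi_i\delta x_i+\pi_iU_{i-1},\label{eq:syn}\\
U_i&=\sum_{r\ge0}(-\ad x_i)^r\Big(\frac{U_{i-1}}{r!}+\frac{\delta x_i-\dot x_i}{(r+1)!}\Big).\label{eq:U}
\end{align}
The sum is finite. Suppose that $U_{i-1}\in\fk_{i-1}$. The term with $r=0$ lies in $\fk_i$ by \eqref{eq:syn}, and the others lie in $[\fk_{i-1},\fk_{i-1}]\subseteq\fk_i$. By induction, $U_i$ is a $\fk_i$-valued polynomial in $(x_1,\dots,x_i,u)$ that vanishes at $0$. So \eqref{eq:syn} has the form \eqref{eq:layer}.

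The formula for the derivative of the exponential turns \eqref{eq:U} into
\[
A+U_i=e^{-x_i}(A+U_{i-1})e^{x_i}-e^{-x_i}\tfrac{d}{dt}e^{x_i}.
\]
Hence $\zeta=e^{-x_K}\cdots e^{-x_1}z$ solves $\dot\zeta=(A+U_K)\zeta$ with $\zeta(0)=z_0$. As $Az_0=U_Kz_0=0$, we get $\zeta\equiv z_0$. Therefore $y=\sum_\alpha u^\alpha C_\alpha e^{x_1}\cdots e^{x_K}z_0$, which is polynomial in $(x,u)$.
\end{proof}

In Sections~\ref{sec:poly}--\ref{sec:short}, the model is assumed to have a realization of order at most $n$.

\subsection{Flags of polynomial cost}\label{sec:poly}
We use the filtration by order of vanishing, familiar from transitive Lie algebras \cite{GS}:
\[
\fm_0=\fn,\qquad\fm_1=\fh,\qquad\fm_{r+1}=\{X\in\fm_r:[X,\fn]\subseteq\fm_r\}\quad(r\ge1).
\]
These subspaces are $\delta$-invariant, and for $r+s\ge1$ and $k\ge1$,
\begin{equation}\label{eq:jets}
[\fm_r,\fm_s]\subseteq\fm_{r+s-1},\qquad\dim\fn/\fm_k\le\binom{n+k-1}{k}.
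\end{equation}
The inclusion is immediate if $rs=0$ or $r=s=1$, and otherwise follows from the Jacobi identity by induction on $r+s$. For the dimension bound, induction on $k$ shows that $\rho$ maps every field without terms of degree below $k$ into $\fm_k$. The $j$th scalar component of a field in $\fv$ depends only on the first $j-1$ scalar variables. The number of coefficients of degree below $k$ is thus at most $\sum_{j=1}^n\binom{j+k-2}{k-1}=\binom{n+k-1}k$.

The next lemma keeps $\fm_k$ inside the whole flag. The price is that $k$ layers advance only $k-1$ steps along the series $\fn_i$.

\begin{lemma}\label{lem:poly}
Let $\fn_L=0$, $k\ge2$, $K\ge1$ and $L\le(1-\frac1k)K+1$. Then there is an invariant flag of length $K$ and cost at most $\binom{n+k-1}k$.
\end{lemma}
\begin{proof}
Set $\fk_0=\fn$ and $\fk_{j+1}=[\fk_j,\fk_j]+\fm_k$. This sequence is decreasing and invariant, so by \eqref{eq:jets} it suffices to show $\fk_K\subseteq\fh$. We claim that if $\fk_j\subseteq\fm_k+\fn_i$ with $i\ge1$, then
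\begin{equation}\label{eq:step}
\fk_{j+t}\subseteq\fm_k+\fr e_t+\fn_{i+t},\qquad\fr e_t=\fm_{k-t}\cap\fn_{i+t-1},\qquad0\le t\le k.
\end{equation}
This is clear for $t=0$. For $t<k$, we have $\fm_k+\fr e_t\subseteq\fm_{k-t}\subseteq\fm_1$. Hence \eqref{eq:jets} gives
\[
[\fm_k,\fm_k+\fr e_t]\subseteq\fm_k,\qquad[\fr e_t,\fr e_t]+[\fm_k+\fr e_t,\fn_{i+t}]\subseteq\fr e_{t+1}.
\]
Together with $[\fn_{i+t},\fn_{i+t}]=\fn_{i+t+1}$, this proves \eqref{eq:step} for $t+1$.

For $t=k$, the claim reads $\fk_{j+k}\subseteq\fm_k+\fn_{i+k-1}$. Write $K=1+qk+t$ with $0\le t<k$. Starting from $\fk_1=\fm_k+\fn_1$, we obtain $\fk_{1+qk}\subseteq\fm_k+\fn_{1+q(k-1)}$, and then $\fk_K\subseteq\fh+\fn_{K-q}$. Finally, $K-q>(1-\frac1k)K\ge L-1$, so $\fn_{K-q}=0$.
\end{proof}

\subsection{Flags of linear cost}
The codimension of $\fm_2$ can be quadratic, so linear cost needs another construction. We pass to stabilizers of a few generic vectors, using a maximal-rank argument that goes back to Flanders \cite{Flanders}. Invariance under $\delta$ is restored afterwards.

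\begin{lemma}\label{lem:generic}
Let a real Lie algebra $\fr u$ act on a space $V$ of dimension $m$, and let its $\ell$th derived algebra $\fr u_\ell$ act as zero. Then $\fr u$ has a subalgebra $\fw$ of codimension at most $\ell m$, containing the kernel of the action, such that every product of $2^\ell$ elements of $\fw$ acts as zero.
\end{lemma}
\begin{proof}
For $\ell=0$, take $\fw=\fr u$. For $\ell\ge1$, the ideal $\fr a=\fr u_{\ell-1}$ acts by commuting maps. Choose $v\in V$ so that $W=\fr av$ has maximal dimension. The subalgebra $\fr u'=\{X:Xv=0\}$ has codimension at most $m$. For $X\in\fr u'$ and $Y\in\fr a$, we have $XYv=[X,Y]v$. Thus $\fr u'$ preserves $W$, and $\fr a\cap\fr u'$ annihilates $W$.

Each $X\in\fr a\cap\fr u'$ also maps $V$ into $W$. To see this, suppose that $Xw\notin W$, and let $Y_1v,\dots,Y_rv$ be a basis of $W$ with $Y_i\in\fr a$. For small $\varepsilon\ne0$, the vectors $Y_i(v+\varepsilon w)$ and $\varepsilon^{-1}X(v+\varepsilon w)=Xw$ are independent. This contradicts the choice of $v$.

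Hence $\fr u'_{\ell-1}\subseteq\fr a\cap\fr u'$ acts as zero on $W\oplus V/W$. Induction gives $\fw\subseteq\fr u'$ of codimension at most $(\ell-1)m$, containing the kernel, whose products of length $2^{\ell-1}$ map $V$ into $W$ and $W$ to zero. Products of twice that length annihilate $V$.
\end{proof}

\begin{lemma}\label{lem:linear}
If $\fn_L=0$ with $L\ge1$, there is an invariant flag of length $2^L-1$ and cost at most $2\,L!\,n$.
\end{lemma}
\begin{proof}
\textbf{Step 1: a flag that need not be invariant.} We prove by induction on $L$ the following statement, for all $n$. If $\fr g\supseteq\fn_L$ is a subalgebra of codimension at most $n$, then \eqref{eq:flag}, with $\fr g$ in place of $\fh$, has a solution of length $2^L-1$ and cost at most $L!\,n$. For $L=1$, take $\fn\supseteq\fr g$.

For $L\ge2$, the algebra $\fr u=\fr g+\fn_{L-1}$ acts by brackets on $V=\fn_{L-1}/(\fn_{L-1}\cap\fr g)$, of dimension $m\le n$. The ideal $\fn_{L-1}\supseteq\fr u_{L-1}$ acts as zero. Lemma~\ref{lem:generic} gives a subalgebra $\fw\supseteq\fn_{L-1}$ whose codimension in $\fn$ is at most $n-m+(L-1)m\le(L-1)n$. Set
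\[
\fw^j=(\fw\cap\fr g)+(\ad\fw)^j\fn_{L-1},\qquad0\le j\le2^{L-1}.
\]
This sequence decreases from $\fw$ to $\fw\cap\fr g$, which has codimension $m$ in $\fw$. Since $\fn_L\subseteq\fw\cap\fr g$, it satisfies $[\fw^j,\fw^j]\subseteq\fw^{j+1}$. By induction, there is a flag of length $2^{L-1}-1$ whose last term $\fk$ lies in $\fw$. Continue it by the spaces $\fk\cap\fw^j$, $j\ge1$. The total length is $2^L-1$, and the cost is at most $(L-1)!\,(L-1)n+n\le L!\,n$.

\textbf{Step 2: invariance.} Take $\fr g=\fh$ and complexify. The complex flags \eqref{eq:flag} with the dimensions found in Step~1 form a nonempty projective variety. The maps $e^{t\delta}$ are automorphisms that preserve $\fh$. Their Zariski closure, a connected commutative algebraic group, therefore acts on this variety. By Borel's fixed point theorem (Appendix~\ref{app:facts}), one of these complex flags is $\delta$-invariant. Intersecting its terms with the real space $\fn$ gives an invariant flag and at most doubles the cost.
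\end{proof}

\subsection{Flags of minimal length}\label{sec:short}
For $k=K=L$, Lemma~\ref{lem:poly} gives a cost of about $n^L/L!$. A finer construction reduces the leading constant to $L^{-L}$.

\begin{lemma}\label{lem:short}
Let $\ell\ge1$ be the least index with $\fn_\ell=0$. There is an invariant flag of length $\ell$ whose cost is at most $16\cdot3^{n/3}$. Its cost is also at most $n$ if $\ell=1$, at most $\lfloor(n+1)^2/4\rfloor$ if $\ell=2$, and at most $(n/\ell)^\ell+O(n^{\ell-1})$ if $\ell\ge3$, with a constant depending only on $\ell$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:short}.
\end{proof}

\subsection{A family of hard systems}
All superlinear lower bounds come from one family. For $N>k\ge1$ and block sizes $a_0,\dots,a_N\ge1$, let $\Sigma_{k,N}$ be the system
\begin{equation}\label{eq:hard}
\dot x_{j,\kappa}=\lambda_{j,\kappa}x_{j,\kappa}+u\prod_{i=\max(j-k,0)}^{j-1}y_i,\qquad y_j=\sum_{\kappa=1}^{a_j}x_{j,\kappa},\qquad y=y_N,
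\end{equation}
where $0\le j\le N$ and $u$ is scalar. The poles $\lambda_{j,\kappa}\in(-2\cdot4^j,-4^j)$ are chosen linearly independent over $\mathbb Q$. This is a stable diagram of depth $N+1$ and order $\sum_ja_j$.

Its input vector field is the sum of the monomial fields
\begin{equation}\label{eq:gen}
e_j=\Big(\prod_{i=\max(j-k,0)}^{j-1}x_{i,\kappa_i}\Big)\frac{\partial}{\partial x_{j,\kappa_j}},
\end{equation}
taken over all $j$ and all values of the indices $\kappa_i$ that occur. Each is an eigenvector of $\delta$ with eigenvalue $\lambda_{j,\kappa_j}-\sum_i\lambda_{i,\kappa_i}$. These eigenvalues are distinct, so the fields \eqref{eq:gen} belong to $\fv$, and they generate it as a Lie algebra. The eigenvalues are also negative and add under brackets. Hence $\fn^+=0$, and every invariant flag gives a stable realization.

\begin{lemma}\label{lem:lower}
Every realization of $\Sigma_{k,N}$ of depth $N$ has order at least
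\[
\frac1{N-k}\,\min_{k<j\le N}a_{j-k}\cdots a_j .
\]
For $\Sigma_{1,2}$, the order is at least $a_0+a_1+a_2+a_1a_2$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:analysis} to the realization of depth $N$. Pull its flag back to the algebra $\fv$ of \eqref{eq:hard}, by setting $\fr l_i=\rho^{-1}(\fk_i)$. Then $[\fr l_i,\fr l_i]\subseteq\fr l_{i+1}$, the space $\fr l_N$ is invariant, and the order is at least $\dim\fv/\fr l_N$. Eigenvectors with distinct eigenvalues that lie outside $\fr l_N$ are independent modulo $\fr l_N$. It remains to count such eigenvectors.

Select one index $\kappa_j$ in each block, and write $\partial_j=\partial/\partial x_{j,\kappa_j}$. Suppose that the selected fields $e_j$ lie in $\fr l_N$ for all $j>k$. Then $e_j\in\fr l_{\max(j-k,0)}$ for all $j$. We claim that $\partial_j\in\fr l_j$. This holds for $\partial_0=e_0$. For $j>0$, bracket $e_j$ successively with $\partial_{\max(j-k,0)},\dots,\partial_{j-1}$. Each bracket removes one factor from \eqref{eq:gen} and, by induction, moves one step down the flag. This proves the claim. But $\partial_N\in\fr l_N$ contradicts Lemma~\ref{lem:rho}, because $\Ld_{\partial_N}y=1$.

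So every selection has some $j>k$ with $e_j\notin\fr l_N$. By averaging over selections, there is a $j>k$ for which at least a fraction $1/(N-k)$ of the $a_{j-k}\cdots a_j$ fields $e_j$ lie outside $\fr l_N$. This is the first bound. For $\Sigma_{1,2}$, the space $\mathcal O$ contains $y_2,y_1,y_0$. Hence all fields $\partial/\partial x_{j,\kappa}\in\fv$ lie outside $\fr l_2$ as well, and they contribute the further eigenvalues $\lambda_{j,\kappa}$.
\end{proof}

Thus removing one layer from \eqref{eq:hard} is already expensive. With enough states, however, many layers can be removed.

\begin{lemma}\label{lem:tree}
The minimal depth of $\Sigma_{k,N}$ is at most $(1-\frac1k)N+\log_2(N+1)+2$. For $L\ge2$, the minimal depths of $\Sigma_{1,2^L-2}$ and $\Sigma_{L-1,L}$ are at most $L$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:tree}.
\end{proof}

\subsection{Proving the main results}\label{sec:proofs}
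\subsubsection{Proof of Theorem~\ref{thm:depth}}
Every flag satisfies $\fk_i\supseteq\fn_i$. Necessity in (i) therefore follows from Lemmas~\ref{lem:rho} and~\ref{lem:analysis} and \eqref{eq:faithful}. For sufficiency, apply Lemma~\ref{lem:synthesis} to $\fk_i=\fn_i$.

For (ii), an invariant flag has Hurwitz quotients if and only if $\fn^+\subseteq\fk_K$. In that case $\fk_i\supseteq\fs_i$ by induction, so $\fs_K\subseteq\fh$. Conversely, suppose that $\fs_K\subseteq\fh$, and let $\fq_i=\fs_i+\fm_{K+1-i}$ for $0\le i\le K$. By \eqref{eq:jets}, $[\fq_i,\fq_i]\subseteq\fq_{i+1}$, and $\fq_K\subseteq\fh$. The intersections of these spaces form an invariant flag whose last term contains $\fn^++\fm_K$. Lemma~\ref{lem:synthesis} and \eqref{eq:jets} give the required realization.

\subsubsection{Proof of Theorem~\ref{thm:trade}}
Part (i) follows from Lemmas~\ref{lem:poly} and~\ref{lem:synthesis}.

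In (ii), the hypothesis and $K\ge L$ imply $K\ge2k$. We may assume $n\ge K+1$. Take $\Sigma_{k,K}$ with all $a_j=\lfloor n/(K+1)\rfloor$, and apply Lemmas~\ref{lem:tree} and~\ref{lem:lower}.

In (iii), the quadratic upper bound is (i) with $k=2$. The system $\Sigma_{1,2^L-2}$ with equal block sizes needs order $\Omega(n^2)$ at depth $2^L-2$, and hence at every smaller depth. The linear upper bound follows from Lemmas~\ref{lem:linear} and~\ref{lem:synthesis}. Finally, a stable LTI system of McMillan degree $n$ needs $n$ states in any diagram, as one sees by linearizing the diagram at the origin.

\subsubsection{Proof of Theorem~\ref{thm:min}}
The upper bounds follow from Lemmas~\ref{lem:short} and~\ref{lem:synthesis}, applied at the exact minimal depth $\ell\le L$. If $\ell=0$, no states are needed. For the lower bounds, take $\Sigma_{L-1,L}$ with $a_0=1$. At depth $L$, it needs at least $a_1\cdots a_L$ states.

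The choice $a_j=\lfloor(n-1)/L\rfloor$ gives $(n/L)^L-O(n^{L-1})$. For $L=2$ and $n\ge3$, split $n-1$ evenly between $a_1$ and $a_2$. The second bound of Lemma~\ref{lem:lower} then equals $n+\lfloor(n-1)^2/4\rfloor=\lfloor(n+1)^2/4\rfloor$. For $n\ge7$, the choice $L=\lfloor(n-1)/3\rfloor$ and $a_1=\dots=a_L=3$ gives $3^L\ge3^{n/3-1}$. The remaining small cases follow from $F_{L,L}(n)\ge n$.

\subsubsection{Proof of Corollaries~\ref{cor:c} and~\ref{cor:ft}}
Let $K=\lfloor cL\rfloor$ and $k=\lceil c/(c-1)\rceil\ge2$. Then $1-\frac1{k-1}<\frac1c\le1-\frac1k$. Theorem~\ref{thm:trade}(i) applies with $k$, and for large $L$ part (ii) applies with $k-1$. If the output has degree at most $d$, the comparison of coefficients leading to \eqref{eq:series}, together with minimality, shows that words with more than $d$ factors $B_\alpha$, $\alpha\ne0$, vanish. Elements of $\fn_i$ are combinations of words with at least $2^i$ such factors. So we may take $L=\lfloor\log_2d\rfloor+1$, $K=2L-2$ and $k=2$ in Theorem~\ref{thm:trade}(i). This proves Corollary~\ref{cor:c}.

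In a feedthrough-free diagram, $X_\alpha$ is constant for $|\alpha|=1$ and zero for $|\alpha|\ge2$, and $h$ does not depend on $u$. Lemma~\ref{lem:rho} and \eqref{eq:series} give necessity in Corollary~\ref{cor:ft}. Conversely, denote the commuting input matrices by $B_1,\dots,B_{n_{\rm u}}$. Let $\dot q=-q+u$, $q(0)=0$, and $Q=\sum_jq_jB_j$. Then $\tilde z=e^{-Q}z$ solves
\[
\dot{\tilde z}=(A+U_0)\tilde z,\qquad U_0=e^{-Q}Ae^Q-A+Q\in\fn,\qquad U_0\equiv\delta Q+Q\pmod{\fn_1}.
\]
Run the construction of Lemma~\ref{lem:synthesis} with this $U_0$ and the flag of any realization. One exists by Engel's theorem and Theorem~\ref{thm:depth}(i). Since $\pi_1$ annihilates $\fn_1$, the equations for $(q,x_1)$ form a single LTI block without feedthrough. The input occurs nowhere else, and earlier states can be passed on through static parallel branches. The only added poles are at $-1$.

\section{Examples}\label{sec:ex}
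The first example shows where the additional states come from. The second shows the effect of requiring stability.

\subsection{Removing one layer from a chain of three blocks}
The system $\Sigma_{1,2}$ with $a_0=1$ can be written as
\[
\dot x_0=\lambda_0x_0+u,\qquad\dot w_i=\lambda_iw_i+ux_0,\qquad\dot v_j=\mu_jv_j+u\sum_iw_i,\qquad y=\sum_jv_j .
\]
Introduce one filter $\dot q_{ij}=(\mu_j-\lambda_i)q_{ij}+u$ for each pair of poles of the last two blocks, and put $r_j=v_j-\sum_iq_{ij}w_i$. Differentiation gives
\[
\dot r_j=\mu_jr_j-ux_0\sum_iq_{ij},\qquad y=\sum_jr_j+\sum_{i,j}q_{ij}w_i .
\]
This is a diagram of depth two, with layers $(x_0,q)$ and $(w,r)$. For $a_1=a_2=10$, the order rises from $21$ to $121$. By Lemma~\ref{lem:lower}, no realization of depth two is smaller. By Theorem~\ref{thm:min}, no system of order $21$ and minimal depth two needs more.

\subsection{A stable system whose shallow realizations are unstable}
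For $d\ge2$, consider the stable diagram
\[
\dot x_1=-dx_1+u,\qquad\dot x_i=-(d+1-i)x_i+ux_{i-1}\quad(2\le i\le d),\qquad y=x_d .
\]
The lifted state $z=(1,x_1,\dots,x_d)$ gives a minimal model, because its input matrix is the lower shift. With matrix units $E_{ij}$ indexed from zero, this matrix is $E_{10}+J$, where $J=\sum_{i\ge2}E_{i,i-1}$. Setting $E_{d+1,0}=0$, we find for $i,j\ge1$ that
\[
\delta J=J,\qquad\delta E_{i0}=-(d+1-i)E_{i0},\qquad[J,E_{i0}]=E_{i+1,0},\qquad[E_{i0},E_{j0}]=0 .
\]
Thus $\fn=\operatorname{span}\{J,E_{10},\dots,E_{d0}\}$, $\fn_1\ne0$ and $\fn_2=0$, so the minimal depth is two. On the other hand, $\fn^+=\fh=\R J$ and $\fs_j=\operatorname{span}\{J,E_{i0}:i>j\}$. By Theorem~\ref{thm:depth}(ii), every stable realization needs $d$ layers, whatever its order.

\section{Conclusions}\label{sec:con}
For a block-oriented polynomial system started at an equilibrium, the minimal Koopman model determines the attainable depths and orders through the invariant flags of its input algebra. For minimal depth $L$, the worst-case order falls from about $(n/L)^L$ at depth $L$ to quadratic by depth $2L-2$, and it becomes linear exactly at depth $2^L-1$. Two questions remain open. The conditions in Theorem~\ref{thm:trade}(i) and (ii) leave a window of logarithmic width at each intermediate change of exponent. Also, the realizations in Theorems~\ref{thm:trade} and~\ref{thm:min} are stable when $\fn^+=0$ but may be unstable otherwise, and the full trade-off under a stability constraint is not determined here.

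\appendix
\section{Lemmas and proofs}
\subsection{Classical facts}\label{app:facts}
We use the following standard results.
\begin{itemize}
\item \emph{Engel's theorem.} A Lie algebra of nilpotent $m\times m$ matrices is strictly triangular in some basis. In particular, it is nilpotent and has dimension at most $\binom m2$.
\item If $\fr g$ is a nilpotent Lie algebra and a subalgebra $\fr a$ satisfies $\fr a+[\fr g,\fr g]=\fr g$, then $\fr a=\fr g$.
\item \emph{Schur's theorem} \cite{Schur}. A space of commuting $m\times m$ matrices has dimension at most $\lfloor m^2/4\rfloor+1$. If all its elements are nilpotent, adjoining the identity improves the bound to $\lfloor m^2/4\rfloor$.
\item \emph{Borel's fixed point theorem} \cite[Theorem 10.4]{Borel}. A connected solvable complex linear algebraic group acting on a nonempty projective variety has a fixed point.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:short}}\label{app:short}
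Let $\fh_i=\fh+\fn_i$ and $m_i=\dim\fh_i/\fh_{i+1}$, so that $\sum_{i<\ell}m_i\le n$. If $m_i=0$, then $\fn_i=(\fh\cap\fn_i)+[\fn_i,\fn_i]$. This forces $\fn_i\subseteq\fh$, and $\fn_i=0$ by \eqref{eq:faithful}. Hence $m_i\ge1$ for $i<\ell$.

\textbf{Step 1: the flag.} Set $\fq_\ell=\fh$ and $\fq_0=\fn$. For $i=\ell-1,\dots,1$, define
\[
\fr p_i=\{X\in\fq_{i+1}:[X,\fn_i]\subseteq\fq_{i+1}\},\qquad\fq_i=\fr p_i+\fn_i .
\]
Every derivation of $\fn$ that preserves $\fh$ preserves these spaces. This applies to $\delta$ and to $\ad\fh$. As $\fn_i\subseteq\fq_i\subseteq\fh_i$, it follows that $\fq_i$ is a $\delta$-invariant ideal of $\fh_i$. The definitions then give $[\fq_i,\fq_i]\subseteq\fq_{i+1}$. Put $c_i=\dim\fh_i/\fq_i$, so that $c_\ell=0$. By \eqref{eq:inter}, the intersections form an invariant flag of cost at most
\begin{equation}\label{eq:cost}
\sum_{i=0}^{\ell-1}\dim\fh_i/\fq_{i+1}\le n+\sum_{i=1}^{\ell-1}c_i .
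\end{equation}
This settles $\ell=1$.

\textbf{Step 2: a recursion.} For $1\le i<\ell$, let $\fr t_i=\fq_{i+1}+(\fn_i\cap\fh_{i+1})$ and $s_i=\dim\fr t_i/\fq_{i+1}\le c_{i+1}$. The space $\fh_i/(\fq_{i+1}+\fn_i)\cong\fh_{i+1}/\fr t_i$ has dimension $c_{i+1}-s_i$. Therefore
\[
c_i\le c_{i+1}-s_i+\dim\fq_{i+1}/\fr p_i .
\]
The algebra $\fq_{i+1}$ acts nilpotently on $\fh_i/\fh_{i+1}$. By Engel's theorem, the kernel of this action has codimension at most $\binom{m_i}2$. Let $Y_1,\dots,Y_{m_i}$ be a basis of $\fn_i$ modulo $\fn_i\cap\fh_{i+1}$. For $X$ in the kernel, each $[X,Y_r]$ lies in $\fr t_i$. Requiring all of them to lie in $\fq_{i+1}$ imposes at most $m_is_i$ linear conditions. These conditions imply $X\in\fr p_i$, because $[X,\fh_{i+1}]\subseteq\fq_{i+1}$. Hence
\begin{equation}\label{eq:rec}
c_i\le c_{i+1}+(m_i-1)s_i+\binom{m_i}2\le m_ic_{i+1}+\binom{m_i}2 .
\end{equation}

\textbf{Step 3: fixed $\ell$.} The algebra $\fh_{\ell-1}/\fq_{\ell-1}$ acts faithfully and nilpotently on $\fn_{\ell-1}/(\fn_{\ell-1}\cap\fh)$, which has dimension $m_{\ell-1}$. By Schur's theorem, its abelian subalgebras have dimension at most $\lfloor m_{\ell-1}^2/4\rfloor$. For $\ell=2$, the whole algebra is abelian because $\fn_1\subseteq\fq_1$. As $m_1\le n-1$, the bound \eqref{eq:cost} is at most $n+\lfloor(n-1)^2/4\rfloor$, as claimed.

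For $\ell\ge3$, the subalgebra $\fr t_{\ell-2}/\fq_{\ell-1}$ is abelian, so $s_{\ell-2}\le m_{\ell-1}^2/4$. Then \eqref{eq:rec} gives $c_{\ell-2}\le m_{\ell-2}m_{\ell-1}^2/4+n^2$. Iterating, we get
\[
c_1\le m_1\cdots m_{\ell-2}\Big(\frac{m_{\ell-1}}2\Big)^2+O(n^{\ell-1}),\qquad c_i=O(n^{\ell-1})\quad(i\ge2).
\]
The leading term is a product of $\ell$ numbers with sum at most $n$. It is therefore at most $(n/\ell)^\ell$.

\textbf{Step 4: the uniform bound.} Let $\theta=3^{1/3}$. Every integer $m\ge0$ satisfies $m\le\theta^m$, and so $\binom m2\le2\lfloor m/2\rfloor\lceil m/2\rceil\le2\theta^m$. Since all $m_r\ge1$, we have $m_i+\dots+m_j\le n-i-(\ell-1-j)$. By \eqref{eq:rec},
\[
\sum_{i\ge1}c_i\le\sum_{1\le i\le j<\ell}m_i\cdots m_{j-1}\binom{m_j}2\le2\theta^n\sum_{i\ge1}\theta^{-i}\sum_{r\ge0}\theta^{-r}=\frac{2\theta}{(\theta-1)^2}\,\theta^n<15\,\theta^n .
\]
Adding $n\le\theta^n$ in \eqref{eq:cost} completes the proof.

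\subsection{Proof of Lemma~\ref{lem:tree}}\label{app:tree}
Define the \emph{rank} of a finite tree as follows. A single node has rank zero. Otherwise,
\[
\rk S=1+\max_e\,\min(\rk S'_e,\rk S''_e),
\]
where $S'_e$ and $S''_e$ are the trees left by deleting the edge $e$. Induction on the number of nodes $|S|$ shows that $\rk S\le\log_2|S|$, and that a connected subgraph of $S$ has rank at most $\rk S$. Let $T_j$ be the tree with root labeled $j$ and subtrees $T_i$, $\max(j-k,0)\le i<j$.

\textbf{Step 1: the minimal depth is at most $\rk T_N+1$.} Let $S$ be a connected subgraph of $T_N$ with top label $j$. Let $i_1,\dots,i_r$ be the labels of its missing children, that is, the nodes outside $S$ whose parents are in $S$. Let $\fv(S)$ be the span of all fields $x_{i_1,\kappa_1}\cdots x_{i_r,\kappa_r}\,\partial/\partial x_{j,\kappa}$. The generators \eqref{eq:gen} correspond to single nodes.

For $X\in\fv(S')$ and $Y\in\fv(S'')$, the field $\frac{\partial X}{\partial x}Y$ is a sum of fields in spaces $\fv(S)$, where $S$ arises by attaching a copy of $S''$ at a missing child of $S'$. Such an $S$ has rank at least $1+\min(\rk S',\rk S'')$. By induction, the $i$th derived algebra of $\fv$ lies in the sum of the $\fv(S)$ with $\rk S\ge i$. It vanishes for $i>\rk T_N$, and so does its image $\fn_i$. Now apply Theorem~\ref{thm:depth}(i).

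For both $(k,N)=(1,2^L-2)$ and $(k,N)=(L-1,L)$, we have $|T_N|=2^L-1$. Thus $\rk T_N\le L-1$, which proves the second assertion. The first assertion for $k=1$ follows from $|T_N|=N+1$.

\textbf{Step 2: the rank for $k\ge2$.} For $\mu\ge-1$, $1\le r\le k$ and $1\le p\le N-\mu$, let $R(\mu,r,p)$ be a path of $p$ nodes whose bottom node carries the subtrees $T_\mu,\dots,T_{\mu-r+1}$, with negative indices omitted. We show by induction on $\mu$ that
\[
\rk R(\mu,r,p)\le\phi(\mu,r)+\log_2(N+1),\qquad\phi(\mu,r)=\frac{(k-1)(\mu+1)+r}k .
\]
For $\mu=-1$, the tree is a path with at most $N+1$ nodes. For $\mu\ge0$ and $r=1$, we have $R(\mu,1,p)=R(\mu-1,k,p+1)$ and $\phi(\mu,1)=\phi(\mu-1,k)$. For $\mu\ge0$ and $r\ge2$, delete any edge. There are three cases.
\begin{itemize}
\item The edge belongs to the path. Then one side is a path with at most $N$ nodes, and $\phi(\mu,r)\ge1$.
\item The edge joins $T_\mu$ to the path. Then one side is $R(\mu-1,r-1,p)$, and $\phi(\mu-1,r-1)=\phi(\mu,r)-1$.
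\item Otherwise, one side is $T_i=R(i-1,k,1)$ with $0\le i<\mu$, and $\phi(i-1,k)=\phi(i,1)\le\phi(\mu,r)-1$.
\end{itemize}
In each case, one side has rank at most $\phi(\mu,r)-1+\log_2(N+1)$, which completes the induction. Since $T_N=R(N-1,k,1)$ and $\phi(N-1,k)=(1-\frac1k)N+1$, Step~1 gives the lemma.

\end{document}
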